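\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\U}{\mathscr U}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fv}{\mathfrak v}
\newcommand{\fp}{\mathfrak p}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\im}{\operatorname{Im}}

\title{A sharp H\"older threshold for inversion mappings\\ with values in the set of constrained extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a driftless control system and a smooth Lagrangian, we ask whether one can select, for each end-point, an extremal control reaching it, with a regular dependence on the end-point. The extremals need not be optimal and may be singular. We show that the answer changes at the H\"older exponent $1/3$. A selection on an open set with exponent greater than $1/3$ is automatically $C^\infty$, and it meets neither singular controls nor conjugate points. A selection with exponent $1/3$ is smooth on a dense open set, but not always everywhere. As an application, under quadratic growth conditions, no system with fewer controls than states has a selection on the whole space with exponent greater than $1/3$. This threshold is optimal: we construct an analytic system with $12$ controls on $\R^{14}$, satisfying the Lie bracket condition, with a global selection which is locally H\"older continuous of every exponent less than $1/3$ and consists of singular controls only.
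\end{abstract}

\section{Introduction}

A right inverse of the end-point map of a control system, or \emph{inversion mapping}, assigns to each target a control reaching it. When a cost is given, it is natural to ask these controls to be optimal. Such a rule is usually discontinuous, because minimizers jump across the cut locus. Extremization problems leave more room: the controls are only required to be stationary, and a branch of extremals can be followed after it has ceased to be optimal.

In \cite{basco}, Basco studies the set of all extremals joining two points, in the absence of singular controls, and builds local Lipschitz inversion mappings around them. These mappings add to a given extremal a combination of $n$ fixed variations. So their values are extremal at the base point, but in general not elsewhere. This suggests the question addressed here: \emph{how regular can an inversion mapping be if all of its values are extremals, and can it be defined on the whole space?} We make no assumption on singular controls.

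For minimizers, smooth local selections exist near a dense open set of targets, by the results of Rifford and Tr\'elat \cite{RT} and Agrachev \cite{agrachev} in sub-Riemannian geometry (cfr.\ \cite{BB} for affine control problems). A key fact in those works is that subgradients of the value function are Lagrange multipliers. This is a consequence of minimality, and it is not available for the cost along a family of extremals. In the opposite direction, the Sard theorem fails in Hilbert spaces (cfr.\ \cite{kupka,LRT1}). Lerario, Rizzi and Tiberio \cite{LRT2} have recently used this failure to construct a smooth, non-analytic system in which every point is reached by a singular control; see \cite{WZ} for an equiregular counterexample to the Sard property. Singular controls are extremals for every cost. However, the controls in \cite{LRT2} are chosen according to the binary digits of the target, so they do not form a continuous selection. A continuous selection requires a phenomenon of Whitney type, namely a function which is not constant on an arc of critical points. In finite dimension this needs limited smoothness (cfr.\ \cite{whitney,norton,hajlasz}), whereas our data are $C^\infty$ or analytic.

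In this paper we show that the problem has a critical H\"older exponent, equal to $1/3$. Above it there is rigidity, whatever the dimension, the step of the system and the Lagrangian: every inversion mapping with extremal values comes from a smooth local inverse of the exponential map. In particular, the absence of singular controls among its values is a conclusion and need not be assumed. It follows that, under quadratic growth conditions, a nonholonomic system has no such mapping on the whole space. Below $1/3$ both statements fail, even for analytic systems: the set of singular controls can contain a H\"older copy of $\R^n$ which the end-point map sends homeomorphically onto $\R^n$. To our knowledge, neither the rigidity nor the existence of a continuous selection of singular controls was known.

The paper is organized as follows. Section 2 fixes the notation and discusses an example. Section 3 contains the problem and the assumptions. In Section 4 we prove the regularity characterization and treat the exponent $1/3$. Section 5 deals with global inversion mappings.

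\section{Background}

We write $|x|$ and $x\cdot y$ for the Euclidean norm and scalar product, $\B_r(x)$ for the closed ball of center $x$ and radius $r$, and $\B_r=\B_r(0)$. Smooth means $C^\infty$ in the Fr\'echet sense, $\dd^jf$ is the $j$-th derivative of $f$, and $\star$ denotes transposition. The letter $C$ stands for positive constants which may change from line to line.

If $f$ is a smooth real function on a convex open subset of a Banach space and $\|\dd^3f\|\le M$, the error estimate for the trapezoidal rule gives
\begin{equation}\label{trap}
\Big|f(u)-f(v)-\tfrac12\big(\dd f(u)+\dd f(v)\big)(u-v)\Big|\le \tfrac M{12}\|u-v\|^3 .
\end{equation}
Thus two critical values differ at most by a multiple of the cube of the distance between the critical points. This is the origin of the exponent $1/3$.

\subsection{Extremals and singular points}

Fix $T>0$, $x_0\in\R^n$, vector fields $X_1,\dots,X_m$ on $\R^n$, and $L:\R^n\times\R^m\to\R$. For a control $u$, let $\xi_u$ solve
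\[
\xi'(s)=\sum_{i=1}^m u_i(s)X_i(\xi(s))\quad\text{for a.e. }s\in[0,T],\qquad \xi(0)=x_0 .
\]
The end-point map and the cost are
\[
E(u)=\xi_u(T),\qquad \Phi(u)=\int_0^TL(\xi_u(s),u(s))\,ds .
\]
As in \cite{basco}, $u$ is a (constrained) \emph{extremal} if $\lambda_0\,\dd\Phi(u)=\lambda\cdot\dd E(u)$ for some $(\lambda_0,\lambda)\in\R^{1+n}\setminus\{0\}$. Equivalently, the derivative of $(E,\Phi)$ at $u$ is not surjective. The control $u$ is \emph{singular} if $\dd E(u)$ is not surjective. We put
\[
\Lambda(u)=\{\lambda\in\R^n\mid \dd\Phi(u)=\lambda\cdot\dd E(u)\}.
\]
This set is a singleton for a non-singular extremal. For a singular control it is either empty or an affine subspace of positive dimension.

\subsection{Loss of smoothness: an example}\label{pendulum}

Take $n=m=1$, $X_1=1$, $x_0=0$, $T=\pi$, and $L(x,u)=u^2/2+\cos x$. The extremals are the controls $u=\xi'$ with $\xi''=-\sin\xi$ and $\xi(0)=0$. Expanding in $\eta=\xi'(0)$, we find $u(s)=\eta\cos s+O(\eta^3)$ and
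\[
\xi(\pi)=\frac{\eta^3}{6}\int_0^\pi\sin^4s\,ds+O(\eta^5)=\frac{\pi}{16}\eta^3+O(\eta^5).
\]
Hence $\xi(\pi)$ is the cube of a local analytic diffeomorphism. Inverting it, we get a family of extremals parametrized by the end-point $x$ near $0$. This family is $1/3$-H\"older continuous in $x$, and no better.

\section{Problem statement and assumptions}

The following conditions are in force throughout.

\begin{assum}\label{a1}
The fields $X_1,\dots,X_m$ are smooth, bounded and pointwise linearly independent, and their iterated Lie brackets span $\R^n$ at each point.
\end{assum}

\begin{assum}\label{a2}
$L$ is smooth, and $\dd_uL(x,\cdot)$ is a diffeomorphism of $\R^m$ for every $x$.
\end{assum}

The space of controls is $\U=\mathscr L^\infty(0,T;\R^m)$. If $L$ is a polynomial of degree two in $u$, as for the sub-Riemannian energy, we also allow $\U=\mathscr L^2(0,T;\R^m)$. In both cases $E$ and $\Phi$ are smooth on $\U$.

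Let $\Omega\subset\R^n$ be open. An \emph{extremal inversion mapping} on $\Omega$ is a map $\fu:\Omega\to\U$ such that
\[
E(\fu(x))=x\quad\text{and}\quad \fu(x)\text{ is an extremal},\qquad\forall x\in\Omega .
\]
We say that $\fu$ is \emph{of class $C^\alpha$} if it is locally $\alpha$-H\"older continuous for the norm of $\U$. Its cost is denoted by $V=\Phi\circ\fu$.

The next condition is needed only in Theorem \ref{global}.

\begin{assum}\label{a3}
There are $c,C>0$ such that, for all $x$ and $u$,
\[
c|u|^2-C(1+|x|^2)\le L(x,u)\le C(1+|x|^2+|u|^2).
\]
\end{assum}

\begin{remark}
If $\fu$ is of class $C^\alpha$ with $\alpha>1/2$, then $y-x=\dd E(\fu(x))(\fu(y)-\fu(x))+o(|y-x|)$, so $\fu(x)$ is not singular. For $\alpha\le1/2$ this argument gives nothing, since a smooth map can have a $1/2$-H\"older right inverse passing through a critical point. An example is $(v_1,v_2)\mapsto v_1^2-v_2^2$. In the range $1/3<\alpha\le1/2$ we must therefore use the extremality of the neighboring controls.
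\end{remark}

\section{Regularity of extremal inversion mappings}

Put $Z(x,p)=(p\cdot X_1(x),\dots,p\cdot X_m(x))$. By Assumption \ref{a2}, the equation $\dd_uL(x,w)=Z(x,p)$ defines a smooth map $w(x,p)$. Consider the Hamiltonian $H(x,p)=w(x,p)\cdot Z(x,p)-L(x,w(x,p))$ and the system
\begin{equation}\label{ham}
\xi'=\dd_pH(\xi,p),\qquad -p'=\dd_xH(\xi,p),\qquad (\xi(0),p(0))=(x_0,\eta).
\end{equation}
Let $\mathscr D$ be the open set of all $\eta\in\R^n$ for which the solution exists on $[0,T]$. For $\eta\in\mathscr D$ we set $u_\eta=w(\xi,p)$ and $\Exp(\eta)=\xi(T)$. Both depend smoothly on $\eta$. Our main result is the following.

\begin{thm}[Regularity characterization]\label{main}
For an extremal inversion mapping $\fu$ on $\Omega$, the following are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item $\fu$ is of class $C^\alpha$ for some $\alpha>1/3$;
\item $\fu$ is locally Lipschitz continuous;
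\item no control $\fu(x)$ is singular, and $\fu(x)=u_{\fp(x)}$, where $\fp$ is a $C^\infty$ diffeomorphism of $\Omega$ onto an open subset of $\mathscr D$ and $\Exp\circ\,\fp=\mathrm{id}$.
\end{enumerate}
\end{thm}

The example of Section \ref{pendulum} shows that $\alpha=1/3$ cannot be allowed in (i).

\subsection{Preparatory results}

We first recall the multiplier rule in the form we need (cfr.\ \cite[Section 4]{basco}). Put $\Pi(u)=\{\eta\in\mathscr D\mid u_\eta=u\}$. Note that $\Pi(u)\cap\Pi(v)=\emptyset$ whenever $u\neq v$.

\begin{lem}\label{rule}
\begin{enumerate}[label=\rm(\alph*)]
\item There is a smooth diffeomorphism $(u,\lambda)\mapsto(u,\pi(u,\lambda))$ of $\U\times\R^n$, affine in $\lambda$, such that $\Pi(u)=\pi(u,\Lambda(u))$. In particular $\Pi$ has closed graph in $\U\times\R^n$.
\item Let $\fu$ be a continuous extremal inversion mapping on $\Omega$ such that no $\fu(x)$ is singular. Then $\Pi(\fu(x))=\{\fp(x)\}$, where $\fp$ is a homeomorphism onto an open subset of $\mathscr D$, whose inverse is the restriction of $\Exp$. If $\fu$ is of class $C^\alpha$, so is $\fp$.
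\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $p$ solve the linear equation
\begin{equation}\label{adj}
-p'=\sum_{i=1}^m u_i\,\dd X_i(\xi_u)^\star p-\dd_xL(\xi_u,u),\qquad p(T)=\lambda,
\end{equation}
and set $\pi(u,\lambda)=p(0)$. The coefficients depend smoothly on $u$ as elements of $\mathscr L^1$, and solving the equation forward gives the inverse map. Differentiating the scalar product of $p$ with the linearized trajectory, we get
\[
\big(\lambda\cdot\dd E(u)-\dd\Phi(u)\big)(v)=\int_0^T\big(Z(\xi_u,p)-\dd_uL(\xi_u,u)\big)\cdot v\,ds .
\]
So $\lambda\in\Lambda(u)$ if and only if $u=w(\xi_u,p)$ a.e. Since $w(x,p)$ is a stationary point of $v\mapsto v\cdot Z(x,p)-L(x,v)$, the state equation and \eqref{adj} with this feedback are exactly the equations in \eqref{ham}. Hence $\Pi(u)=\pi(u,\Lambda(u))$.

(b) Fix $\bar x\in\Omega$ and choose $v_1,\dots,v_n$ such that the vectors $\dd E(\fu(\bar x))v_i$ form a basis. For $u$ near $\fu(\bar x)$, the equations $\lambda\cdot\dd E(u)v_i=\dd\Phi(u)v_i$ define a smooth function $\lambda(u)$. Near $\bar x$ we have $\fp(x)=\pi(\fu(x),\lambda(\fu(x)))$, so $\fp$ is as regular as claimed. As $\Exp\circ\,\fp=\mathrm{id}$, the map $\fp$ is injective, and it is open by the invariance of domain.
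\end{proof}

The next lemma takes the place of minimality. It says that if the boundary of an open set consists of critical values, with critical points depending on them in a H\"older way, then its exterior normals are Lagrange multipliers. No regularity of the boundary is required.

\begin{lem}\label{normal}
Let $F$ be a smooth map from an open subset of a Banach space to $\R^N$. Let $A\subset\R^N$ be open, $\bar y\in\partial A$, and $\alpha>1/3$. Suppose that $\fv$ is an $\alpha$-H\"older map, defined on a neighborhood of $\bar y$ in $\partial A$, such that
\[
F(\fv(y))=y\quad\text{and}\quad\dd F(\fv(y))\text{ is not surjective, for all }y.
\]
If $\psi$ is smooth near $\bar y$ and $\psi|_{\overline A}$ has a local minimum at $\bar y$, then $\dd(\psi\circ F)(\fv(\bar y))=0$.
\end{lem}

\begin{proof}
We argue by induction on $N$. If $N=1$, then $\dd F(\fv(\bar y))=0$. Let $N\ge2$ and suppose that $\dd(\psi\circ F)(\fv(\bar y))\ne0$. Adding $|y-\bar y|^2$ to $\psi$, we may assume that the minimum is strict.

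Both $\psi$ and $\psi\circ F$ are submersions at the points considered, and the hypotheses are local and invariant under smooth changes of coordinates. So we may assume that $\bar y=0$, $\fv(0)=0$, $\psi(y)=y_N$, and
\[
F(v,t)=(F_t(v),t)\in\R^{N-1}\times\R
\]
on the product of a ball in a Banach space and an interval, where $\dd^3F$ is bounded. Choose $\rho>0$ so that $\fv$ is an $\alpha$-H\"older map from $\partial A\cap\B_\rho$ to this product, and
\begin{equation}\label{strict}
y_N>0\qquad\forall y\in(\overline A\cap\B_\rho)\setminus\{0\}.
\end{equation}
Consider the open slices $A_t=\{z\in\R^{N-1}\mid (z,t)\in A,\ |(z,t)|<\rho\}$. Since $0\in\partial A$, they are non-empty along a sequence $t\downarrow0$, to which we restrict. By \eqref{strict} and compactness, $\sup_{z\in A_t}|z|\to0$. Hence $\partial A_t\times\{t\}\subset\partial A\cap\B_\rho$ for small $t$.

For $z\in\partial A_t$ we can write $\fv(z,t)=(\fv_t(z),t)$. Then $F_t(\fv_t(z))=z$, and $\dd F_t(\fv_t(z))$ is not surjective. So the inductive hypothesis applies to $F_t$, $A_t$ and $\fv_t$.

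Let $z,z'\in\overline{A_t}$ realize the diameter $\delta_t>0$ of $A_t$, and put $e=(z'-z)/\delta_t$. The function $y\mapsto e\cdot y$ attains its minimum on $\overline{A_t}$ at $z$ and its maximum at $z'$. In particular $z,z'\in\partial A_t$. By induction, $\fv_t(z)$ and $\fv_t(z')$ are critical points of the same real function $e\cdot F_t$. From \eqref{trap},
\[
\delta_t=e\cdot F_t(\fv_t(z'))-e\cdot F_t(\fv_t(z))\le C\|\fv_t(z')-\fv_t(z)\|^3\le C\delta_t^{3\alpha},
\]
with $C$ independent of $t$. This is impossible, because $\delta_t\to0$ and $3\alpha>1$.
\end{proof}

We now bound the multipliers. The proof uses the doubling of variables with a concave modulus, due to Ishii and Lions \cite{IL}, with \eqref{trap} in the role of the differential equation.

\begin{prop}\label{lip}
Let $\fu$ be an extremal inversion mapping of class $C^\alpha$ with $\alpha>1/3$. Then each $\bar x\in\Omega$ has a neighborhood on which, for some $K>0$, the cost $V$ is $K$-Lipschitz and $\Lambda(\fu(x))\cap\B_K\ne\emptyset$ for all $x$.
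\end{prop}

\begin{proof}
\emph{Step 1.} For every function $\varphi$ which is smooth near $x$,
\begin{equation}\label{touch}
V-\varphi\text{ has a local minimum or maximum at }x\quad\Longrightarrow\quad\nabla\varphi(x)\in\Lambda(\fu(x)).
\end{equation}
For a minimum, apply Lemma \ref{normal} with $F=(E,\Phi)$, $A=\{(y,c)\in\Omega\times\R\mid c>V(y)\}$, $\fv(y,V(y))=\fu(y)$ and $\psi(y,c)=c-\varphi(y)$. For a maximum, use $\{c<V(y)\}$ and $-\psi$.

\emph{Step 2.} We may assume $\alpha\le2/3$. Put $\kappa=(3\alpha-1)/2\in(0,1/2]$. Choose $r>0$ with $(4r)^\kappa\le1/2$, so small that $\fu$ is $\alpha$-H\"older on $\B_{2r}(\bar x)\subset\Omega$, with values in a ball where the second and third derivatives of $(E,\Phi)$ are bounded.

Let $x,y\in\B_{2r}(\bar x)$, $\lambda_x\in\Lambda(\fu(x))$, $\lambda_y\in\Lambda(\fu(y))$, and put $\delta=|x-y|$, $\bar\lambda=(\lambda_x+\lambda_y)/2$. The function $f=\Phi-\bar\lambda\cdot E$ satisfies
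\[
\dd f(\fu(x))+\dd f(\fu(y))=\tfrac12(\lambda_x-\lambda_y)\cdot\big(\dd E(\fu(x))-\dd E(\fu(y))\big).
\]
So \eqref{trap} yields
\begin{equation}\label{two}
|V(x)-V(y)-\bar\lambda\cdot(x-y)|\le C|\lambda_x-\lambda_y|\,\delta^{2\alpha}+C(1+|\bar\lambda|)\,\delta^{1+2\kappa}.
\end{equation}

\emph{Step 3.} Let $\theta(\delta)=\delta-\delta^{1+\kappa}$. On $[0,4r]$ we have
\[
\delta/2\le\theta(\delta)\le\delta,\qquad 0\le\theta'(\delta)\le1,\qquad \theta(\delta)-\delta\theta'(\delta)=\kappa\delta^{1+\kappa}.
\]
Let $\chi$ be the cube of a smooth function with values in $[0,1]$, equal to $1$ on $\B_{r/2}(\bar x)$ and supported in $\B_r(\bar x)$. Then $|\nabla\chi|\le C\chi^{2/3}$. We claim that, for some $K\ge1$,
\[
M_K:=\max_{x,y\in\B_{2r}(\bar x)}\Big\{\chi\big(\tfrac{x+y}2\big)\big(V(x)-V(y)\big)-K\theta(|x-y|)\Big\}\le0 .
\]
Suppose that $M_K>0$ for all $K\geq 1$, and let $(x,y)$ be a maximum point. Write $\delta=|x-y|>0$, $e=(x-y)/\delta$, $D=V(x)-V(y)>0$, and evaluate $\chi$ and $\nabla\chi$ at $(x+y)/2$. Then
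\begin{equation}\label{pos}
\chi D>K\theta(\delta)\ge K\delta/2 .
\end{equation}
Since $D$ is bounded, $\delta\to0$ as $K\to\infty$. Moreover, for large $K$ we have $\chi\ge\delta$, and $x,y$ are interior to $\B_{2r}(\bar x)$.

The function
\[
x'\mapsto V(y)+\frac{M_K+K\theta(|x'-y|)}{\chi((x'+y)/2)}
\]
is smooth near $x$ and touches $V$ from above at $x$. In the same way, freezing $x$, we get a smooth function touching $V$ from below at $y$. By \eqref{touch}, their gradients
\[
\lambda_x=\frac{K\theta'(\delta)}{\chi}\,e-\frac{D\,\nabla\chi}{2\chi},\qquad
\lambda_y=\frac{K\theta'(\delta)}{\chi}\,e+\frac{D\,\nabla\chi}{2\chi}
\]
belong to $\Lambda(\fu(x))$ and $\Lambda(\fu(y))$, respectively. We have $|\lambda_x-\lambda_y|\le CD\chi^{-1/3}\le CD\delta^{-1/3}$, and $2\alpha-1/3\ge2\kappa$. Multiplying \eqref{two} by $\chi$, we obtain
\[
(1-C\delta^{2\kappa})\,\chi D\le K\delta\theta'(\delta)+CK\delta^{1+2\kappa},
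\]
with $C$ independent of $K$. Using \eqref{pos} and dividing by $K$, we get $\kappa\delta^{1+\kappa}\le C\delta^{1+2\kappa}$ for large $K$. This contradicts $\delta\to0$. The claim follows, and $V$ is $K$-Lipschitz on $\B_{r/2}(\bar x)$.

\emph{Step 4.} Let $|x-\bar x|<r/2$, and let $x_j$ minimize $V+j|\cdot-x|^2$ on $\B_{r/2}(\bar x)$. Then $x_j\to x$. For large $j$, the vector $\lambda_j=2j(x-x_j)$ belongs to $\Lambda(\fu(x_j))$ by \eqref{touch}, and $|\lambda_j|\le K$ by the Lipschitz bound. Any limit point of $(\lambda_j)$ lies in $\Lambda(\fu(x))\cap\B_K$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are clear. Assume (i) and fix $\bar x\in\Omega$.

We first show that $\fu(\bar x)$ is not singular. We combine the classical proof of the invariance of domain through Borsuk's theorem (see \cite{GD}) with approximate selections in the sense of Cellina \cite{cellina}. By Proposition \ref{lip} and Lemma \ref{rule}(a), there are $\rho,R>0$ such that the sets
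\[
G(x)=\Pi(\fu(x))\cap\B_R,\qquad x\in\B_\rho(\bar x),
\]
are non-empty. They are compact, convex and pairwise disjoint. The map $G$ has closed graph, so it is upper semicontinuous.

For $j\ge1$, cover $\B_\rho(\bar x)$ by finitely many open balls of radius $1/j$ centered in it. Choose a point of $G$ at each center, and average these points with a subordinate partition of unity. This gives a continuous map $f_j:\B_\rho(\bar x)\to\B_R$. By upper semicontinuity and convexity,
\begin{equation}\label{approx}
x_j\to x\quad\Longrightarrow\quad\operatorname{dist}(f_j(x_j),G(x))\to0 .
\end{equation}
By \eqref{approx}, compactness and disjointness, for large $j$ we have $f_j(x)\ne f_j(x')$ whenever $|x-x'|=\rho$. Therefore
\[
f_j(\bar x+(1-t)y)-f_j(\bar x-ty),\qquad |y|=\rho,\quad t\in[0,1/2],
\]
is a homotopy in $\R^n\setminus\{0\}$ from $y\mapsto f_j(\bar x+y)-f_j(\bar x)$ to an odd map. By Borsuk's theorem an odd map of a sphere to itself is not homotopic to a constant. So the image of the first map meets every ray from the origin.

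Suppose that $\fu(\bar x)$ is singular. Then the affine space $\Pi(\fu(\bar x))$ is invariant under translations along some $\nu\ne0$. Choose $y_j$ with $|y_j|=\rho$ and $f_j(\bar x+y_j)-f_j(\bar x)\in\R\nu$. Passing to a subsequence and using \eqref{approx}, we find $y$ with $|y|=\rho$ and points $\eta\in G(\bar x)$, $\eta'\in G(\bar x+y)$ such that $\eta'-\eta\in\R\nu$. Then $\eta'\in\Pi(\fu(\bar x))\cap\Pi(\fu(\bar x+y))$, a contradiction.

Hence no value of $\fu$ is singular, and Lemma \ref{rule}(b) gives a homeomorphism $\fp$ of class $C^\alpha$ onto an open set, with inverse $\Exp$. It remains to show that $\dd\Exp(\bar\eta)$ is invertible at $\bar\eta=\fp(\bar x)$. If $\dd\Exp(\bar\eta)\nu=0$ with $|\nu|=1$, then $\Exp(\bar\eta+t\nu)-\Exp(\bar\eta-t\nu)=O(t^3)$, because the quadratic terms cancel. Applying $\fp$, we get $2t\le Ct^{3\alpha}$ for small $t>0$, which is false. The Inverse Mapping Theorem now gives (iii). \qed

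\subsection{The critical exponent}

At $\alpha=1/3$ a partial regularity result survives.

\begin{prop}\label{critical}
Let $\fu$ be an extremal inversion mapping of class $C^{1/3}$ on $\Omega$. Then statement {\rm(iii)} of Theorem \ref{main} holds on a dense open subset of $\Omega$.
\end{prop}

\begin{proof}
It is enough to show that the open set $\Omega'=\{x\mid\fu(x)\text{ is not singular}\}$ is dense. Indeed, Lemma \ref{rule}(b) applies on $\Omega'$, and the open set where $\dd\Exp(\fp(x))$ is invertible is dense in $\Omega'$ by Sard's theorem.

We regard $E$ as a smooth map on $\mathscr L^2$, which does not change the rank of $\dd E$. Suppose that $\fu$ is singular on a non-empty open set. Choose in it a point $\bar x$ where the rank $k<n$ of $\dd E(\fu(x))$ is maximal, so that the rank is constant near $\bar x$. After permuting the coordinates, $Y=(E_1,\dots,E_k)$ is a submersion at $\fu(\bar x)$.

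For small $t\ge0$ put $u^t=\fu(\bar x+te_n)$. Then $\dd E_n(u^t)=\mu^t\cdot\dd Y(u^t)$ for a unique $\mu^t\in\R^k$, which is a smooth function of $u^t$ as in Lemma \ref{rule}(b). Thus $U_t=(u^t,\mu^t)$ is a critical point of
\[
f(u,\mu)=E_n(u)-\bar x_n-\mu\cdot(Y(u)-Y(u^0)),
\]
and $f(U_t)=t$. The vectors $W_t=t^{-1/3}(U_t-U_0)$ are bounded in $\mathscr L^2\times\R^k$, so they converge weakly to some $W$ along a sequence $t\downarrow0$.

Put $Q=\dd^2f(U_0)$ and $S=\dd^3f(U_0)$. By the Volterra expansion of the end-point map (see \cite[Chapters 6 and 8]{ABB}), $\dd^jE(u^0)$ is an integral form with a bounded kernel on $[0,T]^j$. Hence $S$ is jointly continuous along weakly convergent sequences. Expanding $\dd f(U_t)=0$, we get, in the dual norm,
\begin{equation}\label{crit}
Q(W_t,\cdot)+\tfrac12t^{1/3}S(W_t,W_t,\cdot)=O(t^{2/3}).
\end{equation}
In the limit, $Q(W,\cdot)=0$. Evaluating \eqref{crit} at $W$ and dividing by $t^{1/3}$, we then find $S(W,W,W)=0$. On the other hand, evaluating \eqref{crit} at $W_t$ gives
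\[
t=f(U_t)=\tfrac12t^{2/3}Q(W_t,W_t)+\tfrac t6S(W_t,W_t,W_t)+O(t^{4/3})=-\tfrac t{12}S(W_t,W_t,W_t)+O(t^{4/3}).
\]
So $S(W,W,W)=-12$, a contradiction.
\end{proof}

\section{Application to global inversion mappings}

We now take $\Omega=\R^n$. The two theorems below show that $1/3$ is also the threshold for the existence of global extremal inversion mappings in the class of systems with $m<n$.

\begin{thm}[Non-existence]\label{global}
Let Assumption \ref{a3} hold. There is an extremal inversion mapping on $\R^n$ of class $C^\alpha$ with $\alpha>1/3$ if and only if $\Exp$ is a diffeomorphism of $\R^n$. This never happens if $m<n$. Moreover, if $m<n$, every continuous extremal inversion mapping on $\R^n$ has a singular control among its values.
\end{thm}

\begin{proof}
The function $v\mapsto v\cdot Z(x,p)-L(x,v)$ has a maximum, and $w=w(x,p)$ is its only stationary point. So Assumption \ref{a3} gives
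\[
\frac{|Z|^2}{4C}-C(1+|x|^2)\le H(x,p)\le|Z||w|-c|w|^2+C(1+|x|^2).
\]
On a level set $\{H=h\}$, it follows that first $|Z|$ and then $|w|$ are bounded by $C_h(1+|x|)$. Now $H$ is constant along \eqref{ham} and the fields are bounded. By Gronwall's Lemma, $\xi$ and $w(\xi,p)$ are bounded, up to time $T$, in terms of $H(x_0,\eta)$ only. Since $p$ solves the linear equation in \eqref{adj}, it cannot blow up either. Thus $\mathscr D=\R^n$, and $\Exp$ is bounded on every level set of $H(x_0,\cdot)$.

Let $\fu$ be a continuous extremal inversion mapping on $\R^n$ with no singular control among its values. By Lemma \ref{rule}(b), $\fp(\R^n)=\{\eta\mid\fp(\Exp\eta)=\eta\}$ is both open and closed. So $\Exp$ is a homeomorphism of $\R^n$, and the level sets of $H(x_0,\cdot)$ are bounded. But $H(x_0,\cdot)$ is constant on the subspace $\{Z(x_0,\cdot)=0\}$, which has dimension $n-m$. Hence $m=n$.

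By Theorem \ref{main}, this applies to every $\fu$ of class $C^\alpha$ with $\alpha>1/3$, and then $\Exp$ is a diffeomorphism. Conversely, if $\Exp$ is a diffeomorphism, take $\fu(x)=u_{\Exp^{-1}(x)}$.
\end{proof}

\begin{thm}[Existence]\label{example}
There are analytic vector fields $X_1,\dots,X_{12}$ on $\R^{14}$ satisfying Assumption \ref{a1}, and a map $\fu:\R^{14}\to C^\infty([0,T];\R^{12})$, such that, with $x_0=0$:
\begin{enumerate}[label=\rm(\roman*)]
\item $E(\fu(x))=x$ for every $x$;
\item $\fu(x)$ is singular for every $x$;
\item $\fu$ is locally $\alpha$-H\"older continuous with values in $C^N([0,T];\R^{12})$, for every $\alpha<1/3$ and every $N$.
\end{enumerate}
In particular, for every Lagrangian, $\fu$ is a global extremal inversion mapping of class $C^\alpha$ for all $\alpha<1/3$.
\end{thm}

By (i), (ii) and the chain rule, this mapping is nowhere differentiable. So Proposition \ref{critical} is sharp as well.

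\subsection{A H\"older family of characteristic loops}

On $\R^{11}=\R\times\mathbb C^2\times\R^6$ we use the coordinates $\zeta=(q,a_1,a_2,\tau,b_1,b_2,c_0,c_1,c_2)$. Let $g(t)=3t^2-2t^3$, the cubic of Kupka's example (cfr.\ \cite{kupka,LRT2}). It satisfies $g(0)=0$, $g(1)=1$ and $g'(0)=g'(1)=0$. Put $\vartheta_j=\im(\bar a_j\,\dd a_j)$, which equals $|a_j|^2\,\dd\arg a_j$ where $a_j\ne0$, and
\[
P_0=\im\big((1-\ii q)a_1^2\big),\qquad P_1=\im(\bar a_1^2a_2),\qquad P_2=\im(\bar a_2^2a_1).
\]
We consider the polynomial one-form
\[
\beta=g(\tau)\,\dd q-b_1\vartheta_1-b_2\vartheta_2+c_0^2\,\dd P_0+c_1^2\,\dd P_1+c_2^2\,\dd P_2 .
\]
A curve is \emph{characteristic} if $\dd\beta(\dot\zeta,\cdot)=0$ along it. This property is preserved by reparametrization and by reversal.

By Stokes' theorem, the integral of $\beta$ is constant along a smooth family of characteristic loops. The next lemma shows that this fails for H\"older families. The parameter is stored in the argument of $a_1$ and then passed back and forth between $a_1$ and $a_2$. At each passage the argument doubles, while the modulus shrinks by a factor close to $2^{-1/3}$.

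\begin{lem}\label{loops}
There are smooth characteristic loops $\gamma_s:[0,1]\to\R^{11}$, $s\in\R$, based at $0$ and with all derivatives vanishing at both ends, such that
\[
\int_{\gamma_s}\beta=s .
\]
The map $s\mapsto\gamma_s\in C^N$ is locally $\alpha$-H\"older for every $\alpha<1/3$ and every $N$.
\end{lem}

\begin{proof}
Along any curve we have
\begin{align*}
\dd\beta(\dot\zeta,\cdot)={}&\Big[g'(\tau)\dot\tau\,\dd q-\sum_j\dot b_j\vartheta_j+\sum_l2c_l\dot c_l\,\dd P_l\Big]-g'(\tau)\dot q\,\dd\tau\\
&+\sum_j\big(\vartheta_j(\dot\zeta)\,\dd b_j-b_j\,\dd\vartheta_j(\dot\zeta,\cdot)\big)-\sum_l2c_l\,\dd P_l(\dot\zeta)\,\dd c_l .
\end{align*}
So the following three kinds of moves are characteristic.
\begin{enumerate}[label=(M\arabic*),leftmargin=3.5em]
\item $q,a_1,a_2$ are fixed, and the covector $\beta$ is constant along the curve.
\item Only one $a_j$ varies, on a real line through $0$, with $b_j=0$ and $c_lP_l\equiv0$ for $l=0,1,2$.
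\item Only $q$ varies, $\tau\in\{0,1\}$, and all the other coordinates vanish.
\end{enumerate}
Moreover $\beta(\dot\zeta)=0$ along (M1) and (M2).

Let $[q,\tau]$ denote the point whose other coordinates vanish. We join $[s,0]$ to $[s,1]$ by a curve $\ell_s$ made of infinitely many moves (M1) and (M2). For $k\ge1$ set
\[
r_k=2^{-k/3}e^{\sqrt k},\qquad J_k=2^{2-k}(1+s^2),
\]
\[
\hat a_k=r_k\exp\big(\ii\,2^{k-2}\arctan s\big),\qquad \hat b_k=\frac{J_k}{r_k^2},\qquad \hat c_k=\Big(\frac{J_{k+1}}{r_k^2r_{k+1}}\Big)^{1/2},
\]
and put $\hat c_0=(1+s^2)^{1/4}/r_1$. In each move below $t$ runs over $[0,1]$, and the coordinates not mentioned are fixed. In particular $q=s$ throughout.

\emph{Stage $0$.} First let $a_1=t\hat a_1$, a move (M2). At its end $2\arg a_1=\arctan s$. Since $P_0=\sqrt{1+q^2}\,|a_1|^2\sin(2\arg a_1-\arctan q)$, at this point
\[
P_0=0,\qquad \hat c_0^2\,\dd P_0=J_1\,\dd\arg a_1-\dd q .
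\]
Next let $\tau=t$, $b_1=g(t)\hat b_1$, $c_0=t\sqrt{3-2t}\,\hat c_0$. Then $\beta=g(t)(\dd q-J_1\,\dd\arg a_1+\hat c_0^2\,\dd P_0)=0$, so this is a move (M1).

\emph{Stage $k\ge1$.} Let $j\in\{1,2\}$ have the parity of $k$, and put $l=3-j$. The stage starts at
\[
\tau=1,\qquad (a_j,b_j)=(\hat a_k,\hat b_k),\qquad (a_l,b_l)=(0,0),\qquad c_1=c_2=0,
\]
with $c_0=\hat c_0$ if $k=1$ and $c_0=0$ otherwise. It consists of four moves. If $k=1$, then $a_1$ stays on the segment $[0,\hat a_1]$, where $P_0=0$. Thus $c_0P_0\equiv0$ for every $k$.
\begin{enumerate}
\item Let $a_l=t\hat a_{k+1}$. This is a move (M2). At its end $\arg a_l=2\arg a_j$, so that
\[
P_j=0,\qquad \hat c_k^2\,\dd P_j=J_{k+1}(\dd\arg a_l-2\,\dd\arg a_j).
\]
\item Let $b_j=(1-t^2)\hat b_k$, $b_l=t^2\hat b_{k+1}$, $c_j=t\hat c_k$. As $J_k=2J_{k+1}$, the three terms of $\beta$ involved add up to
\[
-(1-t^2)J_k\,\dd\arg a_j-t^2J_{k+1}\,\dd\arg a_l+t^2J_{k+1}(\dd\arg a_l-2\,\dd\arg a_j)=-J_k\,\dd\arg a_j .
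\]
So this is a move (M1).
\item Let $a_j=(1-t)\hat a_k$. Here $b_j=0$, $P_j\equiv0$ and $c_l=0$, so this is a move (M2).
\item Bring $c_j$ and $c_0$ linearly to $0$. Since $a_j=0$, we have $\dd P_j=0$, and also $\dd P_0=0$ if $k=1$. So this is a move (M1).
\end{enumerate}
We have reached the starting point of stage $k+1$.

We run stage $k\ge0$ on the interval $I_k=[1-\frac1{k+1},1-\frac1{k+2}]$, divided equally among its moves. Each move is parametrized by a rescaled copy of one smooth non-decreasing map of $[0,1]$ onto itself, constant near the ends.

Let $s,s'$ range in a bounded interval. The numbers $r_k,\hat b_k,\hat c_k,\partial_s\hat b_k,\partial_s\hat c_k$ are all $O(e^{-\sqrt k})$. Hence, for $k\ge1$,
\[
\big\|\ell_s-[s,1]\big\|_{C^N(I_k)}\le C_Nk^{2N}e^{-\sqrt k}.
\]
So $\ell_s$ extends smoothly to $[0,1]$, with $\ell_s(1)=[s,1]$ and with all derivatives vanishing at the ends. It is characteristic, and $\int_{\ell_s}\beta=0$. Furthermore,
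\[
|\hat a_k(s)-\hat a_k(s')|\le r_k\min\{2,2^k|s-s'|\}\le2\cdot2^{(\alpha-1/3)k}e^{\sqrt k}|s-s'|^\alpha,
\]
and therefore
\[
\|\ell_s-\ell_{s'}\|_{C^N(I_k)}\le|s-s'|+C_Nk^{2N}\big(e^{-\sqrt k}+2^{(\alpha-1/3)k}e^{\sqrt k}\big)|s-s'|^\alpha .
\]
For $\alpha<1/3$ the coefficient is bounded in $k$. Stage $0$ depends smoothly on $s$. Thus $s\mapsto\ell_s\in C^N$ is locally $\alpha$-H\"older.

Finally, let $\gamma_s$ be the concatenation, on four equal intervals, of $\ell_0$, the segment from $[0,1]$ to $[s,1]$, the reverse of $\ell_s$, and the segment from $[s,0]$ to $[0,0]$. The segments are moves (M3), parametrized as above. The integral of $\beta$ is $g(1)s=s$ on the first segment and zero on the other three pieces.
\end{proof}

\subsection{Proof of Theorem \ref{example}}

To pass from loops to arbitrary targets we follow the scheme of \cite[Section 4]{LRT2}: two vertical coordinates are adjusted by loops at two different places, and the multiplier is chosen according to the target.

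On $\R^{12}\ni(\zeta,\sigma)$ consider the forms $\omega_1=(1-g(\sigma))\beta$ and $\omega_2=g(\sigma)\beta$. On $\R^{14}\ni(\zeta,\sigma,z_1,z_2)$ define the linearly independent polynomial fields
\[
X_i=\partial_i+\omega_1(\partial_i)\,\partial_{z_1}+\omega_2(\partial_i)\,\partial_{z_2},\qquad i=1,\dots,12 .
\]
A control is the velocity of a curve $\Gamma$ in $\R^{12}$ starting from $0$, and
\[
E(\dot\Gamma)=\Big(\Gamma(T),\int_\Gamma\omega_1,\int_\Gamma\omega_2\Big).
\]

We check the bracket condition. The brackets $[X_{i_1},[\dots,[X_i,X_j]]]$ are vertical, and their components run through all the partial derivatives of the coefficients of $(\dd\omega_1,\dd\omega_2)$. If $(\mu_1,\mu_2)$ annihilates them at a point, then the polynomial form $\mu_1\dd\omega_1+\mu_2\dd\omega_2$ vanishes identically. Restricting it to $\sigma=0$ and to $\sigma=1$ gives $\mu_1\dd\beta=\mu_2\dd\beta=0$. Hence $\mu_1=\mu_2=0$.

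Given a target $x=(\zeta^*,\sigma^*,z_1^*,z_2^*)$, let $\Gamma_x$ be the concatenation of the following six curves, on equal subintervals of $[0,T]$. Segments are parametrized as in Lemma \ref{loops}.
\begin{enumerate}
\item The loop $\gamma_{z_1^*}$, with $\sigma=0$.
\item The segment from $\sigma=0$ to $\sigma=1$, with $\zeta=0$.
\item The loop $\gamma_{z_2^*}$, with $\sigma=1$.
\item The segment from $\sigma=1$ to $\sigma=\sigma^*$, with $\zeta=0$.
\item The segment bringing $(q,a_1,a_2)$ to its target value, while $\tau$ and all $b_j,c_l$ vanish.
\item The segment bringing $\tau$ and all $b_j,c_l$ to their target values, with $(q,a_1,a_2)$ fixed.
\end{enumerate}
Put $\fu(x)=\dot\Gamma_x$. On the four segments $\beta(\dot\zeta)=0$. So (i) and (iii) follow from Lemma \ref{loops}.

To prove (ii), take $\mu=(-g(\sigma^*),1-g(\sigma^*))\ne0$ and
\[
\omega=\mu_1\omega_1+\mu_2\omega_2=(g(\sigma)-g(\sigma^*))\beta .
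\]
Then
\[
\dd\omega(\dot\Gamma_x,\cdot)=g'(\sigma)\big(\dot\sigma\,\beta-\beta(\dot\zeta)\,\dd\sigma\big)+\big(g(\sigma)-g(\sigma^*)\big)\,\dd\beta(\dot\zeta,\cdot).
\]
This vanishes on pieces 1 and 3, where $g'(\sigma)=0$ and $\zeta$ is characteristic. It vanishes on pieces 2 and 4, where $\beta=0$ and $\dot\zeta=0$. It vanishes on pieces 5 and 6, where $\sigma\equiv\sigma^*$ and $\beta(\dot\zeta)=0$. For any variation $h$ of $\Gamma_x$ with $h(0)=0$, we therefore have
\[
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\int_{\Gamma_x+\varepsilon h}\omega
=\omega_{\Gamma_x(T)}(h(T))+\int_0^T\dd\omega(h,\dot\Gamma_x)\,dt=\omega_{\Gamma_x(T)}(h(T)).
\]
So the non-zero covector $(-\omega_{\Gamma_x(T)},\mu)$ annihilates the image of $\dd E(\fu(x))$. This proves (ii).

It remains to make the fields bounded. The coefficients of $\omega_1,\omega_2$ have degree at most $7$. Let $\varrho=(1+|\zeta|^2+\sigma^2)^4$ and replace $z_j$ by $\tilde z_j=\operatorname{arsinh}(z_j/\varrho)$. This is an analytic diffeomorphism of $\R^{14}$ fixing the origin, and the functions
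\[
X_i\tilde z_j=\frac{\omega_j(\partial_i)/\varrho-(z_j/\varrho)\,\partial_i\varrho/\varrho}{\sqrt{1+(z_j/\varrho)^2}}
\]
are bounded. Properties (i)--(iii) are unaffected by this change of coordinates. \qed

\section{Conclusions}

We have studied right inverses of the end-point map whose values are constrained extremals, with no optimality requirement and no hypothesis on singular controls. With H\"older exponent above $1/3$ they are smooth and free of singular controls. With exponent $1/3$ the same holds on a dense open set. Below $1/3$ they can be nowhere differentiable and singular at every point, even for analytic systems. For nonholonomic systems and Lagrangians of quadratic growth, global ones never exist above $1/3$, and they can exist for all exponents below $1/3$. We have not decided whether such a system can have a global extremal inversion mapping with exponent exactly $1/3$, and we have not tried to minimize the dimension in Theorem \ref{example}.

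\end{document}
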